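\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\ol}{\overline}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\sA}{\mathsf A}
\newcommand{\sG}{\mathsf G}
\newcommand{\sH}{\mathsf H}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}

\title{An exact criterion and an accelerated technique for the joint positive definite solvability of a conjugate discrete-time algebraic Riccati equation and its dual}
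\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conjugate algebraic Riccati equations arise in the control of antilinear systems. We study the equation $X=H-A^H\ol X(I+G\ol X)^{-1}A$ with $G,H>0$. Lin and Chiang proved that this equation and its dual have unique positive definite solutions, computable with any prescribed order of convergence, if two auxiliary matrices $G_1$ and $H_1$ are positive definite. We replace their hypothesis by a necessary and sufficient one. First, the equation and its dual both have positive definite solutions if and only if a system of three linear matrix equations has a solution with two positive definite components. In that case uniqueness is equivalent to a nonresonance condition on the closed-loop eigenvalues. Second, any such solution of the linear system gives initial matrices from which the accelerated iteration cannot break down and converges with any prescribed order, whether or not the limit is stabilizing. For the equation without its dual, definiteness of $H_1$ alone gives existence and uniqueness, whereas deciding existence for general data is NP-hard.
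\end{abstract}

\section{Introduction}

The discrete-time algebraic Riccati equation (DARE)
\[
X=H+A^HX(I+GX)^{-1}A
\]
is a basic equation of linear control theory; its solvability and numerical solution are treated in \cite{LR,LX}. Lin and Chiang \cite{LC} studied the conjugate equations (CDAREs) with the plus sign,
\begin{equation}\label{plus}
X=H+A^H\ol X(I+G\ol X)^{-1}A,
\end{equation}
and with the minus sign,
\begin{equation}\label{minus}
X=\cF(X):=H-A^H\ol X(I+G\ol X)^{-1}A .
\end{equation}
Throughout, $A\in\mathbb C^{n\times n}$, the matrices $G$ and $H$ are Hermitian positive definite, and $X$ is Hermitian. Our subject is \eqref{minus}, together with its dual
\begin{equation}\label{dual}
W=\cG(W):=\ol G-\ol A\,\ol W(I+\ol H\,\ol W)^{-1}\ol A^H .
\end{equation}
This is \eqref{minus} with $(A,G,H)$ replaced by $(A^\top,\ol H,\ol G)$, and its own dual is \eqref{minus}.

We call $(X,W)$ a \emph{definite pair} if $X>0$ solves \eqref{minus} and $W>0$ solves \eqref{dual}. For $W>0$, equation \eqref{dual} reads $G-\ol W=A(W^{-1}+H)^{-1}A^H$, while \eqref{minus} at $-W^{-1}$ reads $W^{-1}+H=A^H(G-\ol W)^{-1}A$. For nonsingular $A$ these are equivalent. A definite pair then amounts to a positive definite solution $X$ and a negative definite solution $-W^{-1}$ of \eqref{minus}.

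Write $\Delta_{G,X}=(I+GX)^{-1}$ and put
\begin{equation}\label{AGH}
A_1=\ol A\Delta_{G,\ol H}A,\qquad
G_1=\ol G-\ol A\Delta_{G,\ol H}G\ol A^H,\qquad
H_1=H-A^H\ol H\Delta_{G,\ol H}A .
\end{equation}
Passing to the dual interchanges $G_1$ and $H_1$. As shown in \cite{LC}, two steps of $\cF$ give a DARE: wherever the inverses exist,
\begin{equation}\label{F2}
\cF^{(2)}(X)=H_1+A_1^HX\Delta_{G_1,X}A_1 .
\end{equation}
The closed-loop matrices are $T_X=\Delta_{G,\ol X}A$ and $\widehat T_X=\ol{T_X}\,T_X$. For the minus sign, the main theorem of \cite{LC} and the results leading to it say the following.

\begin{theorem}[{\cite[Sections 2.2 and 3]{LC}}]\label{thm:LC}
If $G_1>0$ and $H_1>0$, then there is exactly one definite pair $(X,W)$. It satisfies $\rho(\widehat T_X)<1$, and it is the limit of the iteration \eqref{fix} below started from $(A_1,G_1,H_1)$.
\end{theorem}

The corresponding statement in \cite{LC} for \eqref{plus} assumes $\rho(\ol AA)<1$. That assumption is now known to be superfluous: Zhou \cite[Theorem 2]{Zhou}, extending \cite{Wu}, showed that stabilizability suffices, and stabilizability is automatic when $G>0$. Extremal solutions of \eqref{plus} with indefinite coefficients were constructed by Fan and Chiang \cite{FC,CF} and by Chiang \cite{Chiang24}, and verified enclosures of solutions of CDAREs were given by Miyajima \cite{Miy}. The existence proofs for \eqref{plus} rest on monotone iteration and do not carry over to the order reversing operator $\cF$. For \eqref{minus} we know of no solvability theorem stronger than Theorem~\ref{thm:LC}.

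Our main result, Theorem~\ref{main}, improves Theorem~\ref{thm:LC} in three respects.
\begin{itemize}
\item For every $A$ and all $G,H>0$, a definite pair exists if and only if the linear system \eqref{lin} has a solution with $U,V>0$. The pair is unique if and only if the eigenvalues $\mu_i$ of $\widehat T_X$ satisfy $\mu_i\ne-1$ and $\mu_i\mu_j\ne1$ for $i<j$. They may lie inside, on or outside the unit circle.
\item Given such a solution of \eqref{lin}, the same iteration with different initial matrices always converges to a definite pair, and it can be accelerated to any order.
\item With the initial matrices of \cite{LC}, the single hypothesis $H_1>0$ gives convergence to the unique positive definite solution of \eqref{minus}.
\end{itemize}
The presence of the dual equation in the exact criterion has a reason. By Theorem~\ref{thm:hard}, deciding whether \eqref{minus} alone has a positive definite solution is NP-hard.

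System \eqref{lin} says that a Hamiltonian matrix commutes with the linear dynamics behind \eqref{minus}. Commuting Hamiltonian matrices are a classical tool in stability theory; see Cushman and Kelley \cite{CK}. We also use the linearization of a Riccati equation by a known solution \cite{Wil}, the Cayley transformation of Chu, Fan and Lin \cite{CFL}, and the convergence argument of Lin and Xu \cite{LX}. The semigroup property and the acceleration scheme are those of \cite{LC}.

Section~\ref{sec:solv} treats solvability. Section~\ref{sec:iter} analyzes the iteration and ends with the main theorem. Section~\ref{sec:acc} gives the accelerated rates, Section~\ref{sec:ex} contains three examples, and Section~\ref{sec:con} concludes. The hardness proof is in the Appendix.

For Hermitian matrices, $X>Y$ and $X\ge Y$ refer to the Loewner order, $[Y,X]$ is the corresponding order interval, and $\nu(X)$ is the number of negative eigenvalues. The symbols $\ol A$, $A^\top$, $A^H$, $\sigma(A)$, $\rho(A)$ and $\|A\|$ denote the conjugate, transpose, conjugate transpose, spectrum, spectral radius and spectral norm. We write $\cF^{(k)}$ for the $k$th iterate of $\cF$.

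\section{Solvability properties}\label{sec:solv}

We first treat \eqref{minus} and \eqref{dual} together, and then \eqref{minus} alone. Both equations are encoded in the $2n$-dimensional subspace
\[
\Gamma=\{(x,y,x',y')\in(\mathbb C^n)^4:\ x'=Ax-Gy',\ \ y=Hx-A^Hy'\}.
\]
For $X,W>0$, let $\Gamma_X$ be the subspace of $\Gamma$ on which $y=Xx$ and $y'=\ol Xx'$, and let $\Gamma^W$ be the subspace of $\Gamma$ on which $x=-Wy$ and $x'=-\ol Wy'$.

\begin{lemma}\label{lem:dim}
We have $\dim\Gamma_X\le n$, with equality if and only if $X$ solves \eqref{minus}. Likewise $\dim\Gamma^W\le n$, with equality if and only if $W$ solves \eqref{dual}.
\end{lemma}

\begin{proof}
If $y=Xx$ and $y'=\ol Xx'$, the equations of $\Gamma$ become $x'=T_Xx$ and $(X-\cF(X))x=0$. Thus $\Gamma_X$ is isomorphic to $\ker(X-\cF(X))$. If $x=-Wy$ and $x'=-\ol Wy'$, they become $y=-\Delta_{H,W}A^Hy'$ and $\ol{(W-\cG(W))}\,y'=0$, and the second assertion follows in the same way.
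\end{proof}

We need the following classical fact on continuous-time Riccati equations.

\begin{lemma}[\cite{LR}]\label{lem:care}
Let $K\in\mathbb C^{n\times n}$ and $U,V>0$. Each of the equations
\begin{equation}\label{care}
XUX+XK+K^HX=V,\qquad WVW+WK^H+KW=U
\end{equation}
has exactly one positive definite solution. For these solutions, all eigenvalues of $K+UX$ and of $K^H+VW$ have positive real part.
\end{lemma}

In terms of the Hamiltonian matrix $\cK=\mat{K&U\\V&-K^H}$, equations \eqref{care} are equivalent to
\begin{equation}\label{inv}
\cK\mat{I\\X}=\mat{I\\X}(K+UX),\qquad
\cK\mat{-W\\I}=-\mat{-W\\I}(K^H+VW).
\end{equation}
Hence the two block columns span the spectral subspaces of $\cK$ for the open right and left half-planes.

\subsection{The joint solvability of \eqref{minus} and \eqref{dual}}

Consider the following equations, which are linear over $\mathbb R$ in $(K,U,V)$:
\begin{subequations}\label{lin}
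\begin{align}
V+A^H\ol VA&=HUH+HK+K^HH,\label{lina}\\
\ol U+AUA^H&=G\ol VG+\ol KG+G\ol K^H,\label{linb}\\
A(K+UH)&=(\ol K+G\ol V)A.\label{linc}
\end{align}
\end{subequations}
A solution with $K\in\mathbb C^{n\times n}$, $U>0$ and $V>0$ will be called a \emph{certificate}.

\begin{theorem}\label{thm:exist}
A definite pair exists if and only if a certificate exists. More precisely,
\begin{itemize}
\item[\rm(a)] for every certificate, the positive definite solutions of \eqref{care} form a definite pair;
\item[\rm(b)] every definite pair arises in this way.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that, for Hermitian $U$ and $V$, system \eqref{lin} holds if and only if $\Gamma$ is invariant under $\cK\oplus\ol\cK$. The components $x$ and $y'$ are free parameters on $\Gamma$. The image $(u,v,u',v')$ of the corresponding element is
\begin{align*}
u&=(K+UH)x-UA^Hy', & v&=(V-K^HH)x+K^HA^Hy',\\
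u'&=\ol KAx+(\ol U-\ol KG)y', & v'&=\ol VAx-(\ol VG+\ol K^H)y'.
\end{align*}
It lies in $\Gamma$ when $u'=Au-Gv'$ and $v=Hu-A^Hv'$. In the first equation, the coefficients of $x$ and $y'$ give \eqref{linc} and \eqref{linb}. In the second, they give \eqref{lina} and the conjugate transpose of \eqref{linc}. This proves the equivalence.

(a) Let $X,W>0$ solve \eqref{care}. Conjugation preserves the real parts of eigenvalues. By \eqref{inv}, the matrix $\cK\oplus\ol\cK$ therefore has no eigenvalue on the imaginary axis, and its spectral subspaces for the two half-planes are
\[
\{y=Xx,\ y'=\ol Xx'\}\quad\text{and}\quad\{x=-Wy,\ x'=-\ol Wy'\}.
\]
An invariant subspace is the direct sum of its intersections with the spectral subspaces, so $\Gamma=\Gamma_X\oplus\Gamma^W$. Since $\dim\Gamma=2n$, Lemma~\ref{lem:dim} shows that both summands have dimension $n$ and that $(X,W)$ is a definite pair.

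(b) Given a definite pair, put
\[
K=(I+WX)^{-1}(I-WX),\qquad U=2(W^{-1}+X)^{-1},\qquad V=2(X^{-1}+W)^{-1}.
\]
Then $U,V>0$. Using $U=2(I+WX)^{-1}W$, $V=2(I+XW)^{-1}X$ and $K^H=(I+XW)^{-1}(I-XW)$, we find
\[
K+UX=K^H+VW=I,\qquad V-K^HX=X,\qquad U-KW=W.
\]
Thus \eqref{inv} and \eqref{care} hold, and $\cK\oplus\ol\cK$ acts as $I$ on $\Gamma_X$ and as $-I$ on $\Gamma^W$. These subspaces therefore meet trivially, and by Lemma~\ref{lem:dim} their sum is $\Gamma$. Hence $\Gamma$ is invariant and \eqref{lin} holds.
\end{proof}

The hypothesis $H_1>0$ bounds the size of $A$. Theorem~\ref{thm:exist} yields explicit sufficient conditions that do not.

\begin{corollary}\label{cor:lyap}
Let $A,G,H$ be real, with $A^\top H+HA>0$ and $AG+GA^\top>0$. Then a definite pair exists, and a certificate is
\[
K=A+A^{-1}-GA^{-\top}H,\qquad U=A^{-1}G+GA^{-\top},\qquad V=A^{-\top}H+HA^{-1}.
\]
\end{corollary}

\begin{proof}
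The hypotheses make $A$ nonsingular, and $U$ and $V$ are congruent to $AG+GA^\top$ and $A^\top H+HA$. On substitution, both sides of \eqref{lina} equal $V+A^\top H+HA$, both sides of \eqref{linb} equal $U+AG+GA^\top$, and both sides of \eqref{linc} equal $A^2+I+GH$.
\end{proof}

For uniqueness we use a known property of Stein equations with a transposed unknown (cf.\ \cite{ZLD}), whose proof we include.

\begin{lemma}\label{lem:stein}
Let $D\in\mathbb C^{n\times n}$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\ol DD$. The real-linear map $E\mapsto E+D^H\ol ED$ on the Hermitian matrices has determinant $\prod_i(1+\mu_i)\prod_{i<j}(1-\mu_i\mu_j)$.
\end{lemma}

\begin{proof}
The complexification of the map is $E\mapsto E+CE^\top D$ on $\mathbb C^{n\times n}$, where $C=D^H$. The matrix $CD^\top=(D\ol D)^\top$ has the eigenvalues $\mu_i$. We prove the formula for arbitrary $C$ and $D$, with $\mu_i$ the eigenvalues of $CD^\top$. By continuity we may assume that $D$ is nonsingular and $CD^\top=Q\diag(\mu_i)Q^{-1}$. The substitution $E=QZQ^\top D$ turns the map into $Z\mapsto Z+\diag(\mu_i)Z^\top$. This multiplies $z_{ii}$ by $1+\mu_i$ and acts on $(z_{ij},z_{ji})$ with determinant $1-\mu_i\mu_j$.
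\end{proof}

\begin{theorem}\label{thm:uniq}
Assume that a definite pair exists. Then the eigenvalues $\mu_1,\dots,\mu_n$ of $\widehat T_X$, listed with multiplicity, are the same for all positive definite solutions $X$ of \eqref{minus}. If
\begin{equation}\label{nonres}
\mu_i\neq-1\ \text{ for all } i,\qquad \mu_i\mu_j\neq1\ \text{ for all } i<j,
\end{equation}
then each of \eqref{minus} and \eqref{dual} has exactly one positive definite solution. Otherwise each has a continuum of them.
\end{theorem}

\begin{proof}
Fix a solution $W>0$ of \eqref{dual}, and put $D=A\Delta_{W,H}$ and $E_H=(H^{-1}+W)^{-1}$. Replace $x$ and $x'$ by the coordinates $\xi=x+Wy$ and $\xi'=x'+\ol Wy'$. The equations of $\Gamma$ become
\[
y=E_H\xi-D^Hy',\qquad \xi'=D\xi+(\ol W-G+AWD^H)y'=D\xi,
\]
where the last equality follows from \eqref{dual}. For $X>0$, put $E=(X^{-1}+W)^{-1}$. The conditions defining $\Gamma_X$ become $y=E\xi$ and $y'=\ol E\xi'$. By Lemma~\ref{lem:dim}, $X$ solves \eqref{minus} if and only if
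\begin{equation}\label{stein}
E+D^H\ol ED=E_H .
\end{equation}
The map $X\mapsto E$ is a bijection from the positive definite matrices onto the open set $\{0<E<W^{-1}\}$. By assumption this set meets the affine space of Hermitian solutions of \eqref{stein}. The intersection is one point if the linear operator in \eqref{stein} is nonsingular, and a continuum otherwise.

For any solution $X>0$ we have $x'=T_Xx$ on $\Gamma_X$, with $x$ arbitrary. Thus $\xi'=D\xi$ gives $(I+\ol W\,\ol X)T_X=D(I+WX)$, whence
\[
\ol DD=(I+WX)\widehat T_X(I+WX)^{-1}.
\]
So the $\mu_i$ do not depend on $X$, and Lemma~\ref{lem:stein} gives the assertions about \eqref{minus}.

Now apply these assertions to the data of \eqref{dual}. Its closed-loop matrix at $W$ is $\Delta_{\ol H,\ol W}A^\top=D^\top$, and $\ol{D^\top}D^\top=(D\ol D)^\top$ has the same eigenvalues $\mu_i$. The same condition therefore governs \eqref{dual}.
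\end{proof}

We call the $\mu_i$ the \emph{closed-loop eigenvalues}. They are eigenvalues of the pencil $\cM-\mu\cL$, where
\begin{equation}\label{pencil}
\cM=\mat{A_1&0\\-H_1&I},\qquad \cL=\mat{I&G_1\\0&A_1^H}.
\end{equation}
To see this, let $(x,y,x',y')\in\Gamma$ and $(x',y',x'',y'')\in\ol\Gamma$. Then $y'=\ol Hx'-\ol A^Hy''$ and $x'=\Delta_{G,\ol H}(Ax+G\ol A^Hy'')$. Eliminating $x'$ and $y'$ gives $x''=A_1x-G_1y''$ and $y=H_1x+A_1^Hy''$. Apply this to $\Gamma_X$, where $x'=T_Xx$, and to $\Gamma^W$, where $y=-D^Hy'$. For every definite pair we obtain
\begin{equation}\label{defl}
\cM\mat{I\\X}=\cL\mat{I\\X}T,\qquad
\cM\mat{-W\\I}S=\cL\mat{-W\\I},
\end{equation}
with $T=\widehat T_X$ and $S=(\ol DD)^H$. This gives a test that needs no certificate. For $z=(x,y)\in\mathbb C^{2n}$, put $q(z)=\operatorname{Re}(x^Hy)$.

\begin{corollary}\label{cor:sign}
Assume that $\cM-\cL$ is nonsingular, and let $(X,W)$ be a definite pair. It is the only one if and only if $q$ vanishes at no eigenvector of $\cM-\mu\cL$, the eigenvalue $\infty$ included. In that case $\mat{I\\X}$ and $\mat{-W\\I}$ span the spectral deflating subspaces for the eigenvalues whose eigenvectors have $q>0$ and $q<0$, respectively.
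\end{corollary}

\begin{proof}
By \eqref{defl}, there is a constant matrix $\Omega$ with
\[
(\cM-\mu\cL)\mat{I&-W\\X&I}=\Omega\mat{T-\mu I&0\\0&I-\mu S}.
\]
Taking $\mu=1$ shows that $\Omega$ is nonsingular and that no $\mu_i$ equals $1$. The two diagonal blocks have the eigenvalues $\mu_i$ and $1/\ol\mu_i$. Every eigenspace is the sum of its intersections with the ranges of the two block columns, and $q$ is positive definite on the first range and negative definite on the second. Hence $q$ vanishes at some eigenvector exactly when the two lists of eigenvalues overlap. Since $\ol DD$ and $D\ol D$ have the same spectrum, the list $(\mu_i)$ is closed under conjugation. So the lists overlap exactly when $\mu_i\mu_j=1$ for some $i\le j$. As $\mu_i\ne1$, this is the failure of \eqref{nonres}. If the lists are disjoint, the two ranges are the stated spectral subspaces.
\end{proof}

Thus, when $\cM-\cL$ is nonsingular, one can decide whether there is exactly one definite pair by sorting the eigenvalues by the sign of $q$, instead of by modulus, and checking the single resulting candidate.

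\subsection{The solvability of \eqref{minus} alone}

Put $B=\ol A\,\ol H^{-1}$ and $P=G+\ol H^{-1}-AH^{-1}A^H$, and consider
\begin{equation}\label{Yeq}
Y=\Phi(Y):=P+B^H\ol Y^{-1}B .
\end{equation}
Equations of this kind with a positive definite constant term are well studied \cite{FL,LZL}, but here $P$ may be indefinite. The substitution below is the analogue for the minus sign of \cite[Proposition 1]{Zhou}.

\begin{lemma}\label{lem:Y}
For $X>0$, let $\psi(X)=\ol X^{-1}-\ol H^{-1}+P$.
\begin{itemize}
\item[\rm(a)] The matrices $\cF(X)$ and $\psi(X)$ have the same inertia; in particular, so do $H_1$ and $P$. If $\cF(X)>0$, then $\psi(\cF(X))=\Phi(\psi(X))$.
\item[\rm(b)] The map $X\mapsto Y=\psi(X)$ is a bijection between the positive definite solutions of \eqref{minus} and those of \eqref{Yeq}. For such solutions, $\widehat T_X$ is similar to $\ol Y^{-1}BY^{-1}\ol B$.
\item[\rm(c)] Every pair $(B,P)$ with $P>0$ comes from data $(\widetilde A,\widetilde G,\widetilde H)$ that satisfy the hypotheses of Theorem~\ref{thm:LC}.
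\end{itemize}
\end{lemma}

\begin{proof}
(a) The matrices $\cF(X)$ and $\psi(X)$ are the Schur complements of the positive definite diagonal blocks of
\[
\mat{H&A^H\\A&\ol X^{-1}+G}.
\]
So they have the same inertia. Note that $\cF(H)=H_1$ and $\psi(H)=P$. If $\cF(X)>0$, the Sherman--Morrison--Woodbury formula gives $\cF(X)^{-1}=H^{-1}+H^{-1}A^H\psi(X)^{-1}AH^{-1}$, and conjugation yields the stated identity.

(b) The map $\psi$ is injective, and by (a) it takes positive definite solutions to positive definite solutions. Conversely, a solution $Y>0$ of \eqref{Yeq} satisfies $Y\ge P$, so $Y=\psi(X)$ for some $X>0$. By (a), $\cF(X)>0$ and $\psi(\cF(X))=\psi(X)$, so $\cF(X)=X$. Finally,
\[
Y(\ol X^{-1}+G)^{-1}A=A-AH^{-1}(H-X)=\ol BX .
\]
Hence $T_X=\ol X^{-1}Y^{-1}\ol BX$ and $\widehat T_X=X^{-1}\ol Y^{-1}BY^{-1}\ol BX$.

(c) Take $\widetilde H=2\ol P^{-1}$, $\widetilde A=\ol B\widetilde H$ and $\widetilde G=\frac12P+\widetilde A\widetilde H^{-1}\widetilde A^H>0$. These data give $(B,P)$, so $\widetilde H_1>0$ by (a). The conjugate of $\widetilde G_1$ is
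\[
\widetilde G-\widetilde A\Big(\ol{\widetilde G}^{\,-1}+\widetilde H\Big)^{-1}\widetilde A^H
\ \ge\ \widetilde G-\widetilde A\widetilde H^{-1}\widetilde A^H=\tfrac12P>0 .\qedhere
\]
\end{proof}

It follows that each of the two hypotheses of Theorem~\ref{thm:LC} is enough for one of the two equations, and that either sign will do.

\begin{theorem}\label{thm:one}
If $H_1>0$ or $H_1<0$, then \eqref{minus} has exactly one positive definite solution. If $G_1>0$ or $G_1<0$, the same is true of \eqref{dual}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Y}(b),(c) and Theorem~\ref{thm:LC}, equation \eqref{Yeq} has exactly one positive definite solution whenever $P>0$. This settles the case $H_1>0$. If $H_1<0$, then $P<0$, so $A$ and $B$ are nonsingular. With $Y'=Y-P$, equation \eqref{Yeq} reads $Y'=B^H\ol Y^{-1}B$, or equivalently $Y=\ol B\,\ol{Y'}^{-1}B^\top$. Thus $Y\mapsto Y'$ is a bijection between the positive definite solutions of \eqref{Yeq} for $(B,P)$ and those for $(B^\top,-P)$, and $-P>0$. The assertion about \eqref{dual} follows by duality.
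\end{proof}

Without definiteness, no criterion for \eqref{minus} alone can be both exact and checkable in polynomial time, unless $\mathrm P=\mathrm{NP}$. The proof of the next result is in the Appendix.

\begin{theorem}\label{thm:hard}
Fix a rational $\varepsilon>0$. Consider real rational data with $A$ nonsingular, $G,H>0$ and $-\varepsilon H<H_1<\varepsilon H$.
\begin{itemize}
\item[\rm(a)] Deciding whether \eqref{minus} has a positive definite solution is NP-hard.
\item[\rm(b)] Deciding whether a given positive definite solution is the only one is coNP-hard.
\end{itemize}
\end{theorem}

\section{Iterative method and convergence analysis}\label{sec:iter}

For triples whose second and third components are Hermitian, define
\[
(\sA,\sG,\sH)\star(\sA',\sG',\sH')=
\big(\sA'\Delta\sA,\ \ \sG'+\sA'\Delta\sG(\sA')^H,\ \ \sH+\sA^H\sH'\Delta\sA\big),
\]
provided that $\Delta=(I+\sG\sH')^{-1}$ exists. The iteration of \cite{LC} is
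\begin{equation}\label{fix}
\tau_{k+1}=\tau_k\star\tau_1,\qquad \tau_k=(\sA_k,\sG_k,\sH_k).
\end{equation}
By \cite[Theorem 3.1]{LC}, whose proof applies to any such initial triple, a well-defined sequence \eqref{fix} has the semigroup property
\begin{equation}\label{semi}
\tau_{i+j}=\tau_i\star\tau_j\qquad(i,j\ge1).
\end{equation}
If $\sG_1,\sH_1>0$, induction shows that the sequence is well defined and that $\sG_k,\sH_k>0$. Then \eqref{fix} gives $\sH_{k+1}\ge\sH_k$, and \eqref{semi} with $i=1$ gives $\sG_{k+1}\ge\sG_k$.

We call $\tau_1=(A_1,G_1,H_1)$ the \emph{standard start}. Let $\cM_k$ and $\cL_k$ be formed from $\tau_k$ as in \eqref{pencil}. The next lemma is the convergence argument of \cite{LX,LC} in the form we need.

\begin{lemma}\label{lem:conv}
Assume that \eqref{fix} is well defined, and that \eqref{defl} holds for $(\cM_1,\cL_1)$ with some $X,W>0$ and some $T,S$. Then $(\sH_k,\sG_k)\to(X,W)$ if and only if $\rho(T)<1$. In that case
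\[
\limsup_{k\to\infty}\|X-\sH_k\|^{1/k}\le\rho(T)^2,\qquad
\limsup_{k\to\infty}\|W-\sG_k\|^{1/k}\le\rho(T)^2 .
\]
\end{lemma}

\begin{proof}
Suppose that $\cM_kz=\cL_kz'$ and $\cM_1z'=\cL_1z''$, where $z=(x,y)$ and similarly for $z'$ and $z''$. Then $y'=\sH_1x'+\sA_1^Hy''$ and $x'=\Delta_{\sG_k,\sH_1}(\sA_kx-\sG_k\sA_1^Hy'')$. Eliminating $z'$ gives $\cM_{k+1}z=\cL_{k+1}z''$. By induction, \eqref{defl} holds for $(\cM_k,\cL_k)$ with $T^k$ and $S^k$, that is,
\begin{equation}\label{four}
\begin{aligned}
\sA_k&=(I+\sG_kX)T^k, &\qquad X-\sH_k&=\sA_k^HXT^k,\\
\sA_k^H&=(I+\sH_kW)S^k, & W-\sG_k&=\sA_kWS^k .
\end{aligned}
\end{equation}
Consequently,
\begin{equation}\label{err}
X-\sH_k=(T^k)^H(X+X\sG_kX)T^k,\qquad W-\sG_k=(S^k)^H(W+W\sH_kW)S^k .
\end{equation}
By \eqref{four} with $k=1$, both $S^H(I+WX)$ and $(I+WX)T$ equal $\sA_1+S^HW\sA_1^HXT$. Hence $\rho(S)=\rho(T)$.

If $\rho(T)<1$, the identity $W-\sG_k=(I+\sG_kX)T^kWS^k$ shows that $\sG_k$ is bounded. The two formulas in \eqref{err} then give, in turn, the convergence and the rates. Conversely, if $(\sH_k,\sG_k)\to(X,W)$, then $X+X\sG_kX\ge X$ for large $k$, and \eqref{err} forces $T^k\to0$.
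\end{proof}

By this lemma, the standard start cannot reach a definite pair with $\rho(\widehat T_X)\ge1$. To reach all definite pairs, we apply the transformation of \cite{CFL} to \eqref{care}. Given a certificate and a number $\gamma>0$, put $K_\gamma=K+\gamma I$ and
\begin{equation}\label{start}
\sG_1=2\gamma(V+K_\gamma^HU^{-1}K_\gamma)^{-1},\quad
\sH_1=2\gamma(U+K_\gamma V^{-1}K_\gamma^H)^{-1},\quad
\sA_1=I-\sG_1K_\gamma^HU^{-1}.
\end{equation}

\begin{lemma}\label{lem:cayley}
Let $(X,W)$ be the definite pair that the certificate determines through \eqref{care}. With the start \eqref{start}, the sequence \eqref{fix} is well defined, and $\sH_k$ and $\sG_k$ increase to $X$ and $W$. The estimates of Lemma~\ref{lem:conv} hold with
\[
\rho(T)=\rho_\gamma:=\max_{\lambda\in\sigma(K+UX)}\Big|\frac{\lambda-\gamma}{\lambda+\gamma}\Big|<1 .
\]
\end{lemma}

\begin{proof}
Since $\sG_1,\sH_1>0$, the sequence is well defined and monotone. The identity
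\[
(V+K_\gamma^HU^{-1}K_\gamma)V^{-1}K_\gamma^H=K_\gamma^HU^{-1}(U+K_\gamma V^{-1}K_\gamma^H)
\]
shows that $I-\sA_1=V^{-1}K_\gamma^H\sH_1$. Block multiplication now gives
\[
\mathcal N\mat{I-\sA_1&\sG_1\\ \sH_1&\sA_1^H-I}=2\gamma I,
\qquad\text{where }\ \mathcal N=\mat{K_\gamma&U\\V&-K_\gamma^H}.
\]
Thus $\mathcal N$ is nonsingular, $\mathcal N\cM_1=\cK-\gamma I$ and $\mathcal N\cL_1=\cK+\gamma I$. Put $R=K+UX$ and $R'=K^H+VW$. By \eqref{inv}, the relations \eqref{defl} hold for $(\cM_1,\cL_1)$ with
\[
T=(R+\gamma I)^{-1}(R-\gamma I),\qquad S=(R'+\gamma I)^{-1}(R'-\gamma I).
\]
Lemma~\ref{lem:care} gives $\rho(T)=\rho_\gamma<1$, and Lemma~\ref{lem:conv} applies.
\end{proof}

We return to the standard start. In the next lemma $G_1$ is arbitrary, and a definite pair need not exist.

\begin{lemma}\label{lem:H1}
Assume that $H_1>0$, and let $X$ be the positive definite solution of \eqref{minus}. With the standard start, \eqref{fix} is well defined, $\sH_k$ increases to $X$, and
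\[
\limsup_{k\to\infty}\|X-\sH_k\|^{1/k}\le\rho(\widehat T_X)^2<1 .
\]
\end{lemma}

\begin{proof}
The operator $\cF$ is order reversing on the positive semidefinite matrices, so it maps $[0,H]$ into $[H_1,H]\subset[0,H]$. We claim that, for each $k$, the triple $\tau_k$ exists and $I+\sG_kZ$ is nonsingular for all $Z\in[0,H]$. Evaluating the determinant of
\[
\mat{I+G\ol H&G\ol A^HZ\\ \ol A&I+\ol GZ}
\]
by its two Schur complements gives
\[
\det(I+G\ol H)\det(I+G_1Z)=\det(I+\ol GZ)\det\big(I+G\ol{\cF(Z)}\big)\ne0 .
\]
This is the claim for $k=1$. If it holds for $k$, then the choice $Z=H_1$ shows that $\tau_{k+1}$ exists. The same computation for
\[
\mat{I+\sG_kH_1&\sG_kA_1^HZ\\-A_1&I+G_1Z},
\]
together with \eqref{F2}, gives
\[
\det(I+\sG_kH_1)\det(I+\sG_{k+1}Z)=\det(I+G_1Z)\det\big(I+\sG_k\cF^{(2)}(Z)\big)\ne0 .
\]
The claim follows. By \eqref{semi} with $i=1$ and \eqref{F2}, we get $\sH_k=\cF^{(2k-1)}(H)$.

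Take the data of Lemma~\ref{lem:Y}(c) with the same $(B,P)$. Denote their positive definite solution by $\widetilde X$ and their standard iterates by $\widetilde\sH_k$. By Lemma~\ref{lem:Y}(b), their matrix $\widehat T_{\widetilde X}$ is similar to $\widehat T_X$. Theorem~\ref{thm:LC} and Lemma~\ref{lem:conv} therefore show that $\rho(\widehat T_X)<1$ and that $\widetilde\sH_k$ increases to $\widetilde X$ at the asserted rate. Lemma~\ref{lem:Y} also gives
\[
\psi(\sH_k)=\Phi^{(2k-1)}(P)=\widetilde\psi(\widetilde\sH_k),\qquad \psi(X)=\widetilde\psi(\widetilde X).
\]
Subtracting, we obtain $\sH_k^{-1}-X^{-1}=\widetilde\sH_k^{-1}-\widetilde X^{-1}$. So $\sH_k$ increases to $X$, and the rate follows from
\[
X-\sH_k=X\widetilde X^{-1}(\widetilde X-\widetilde\sH_k)\widetilde\sH_k^{-1}\sH_k .\qedhere
\]
\end{proof}

Collecting these results, we arrive at the main theorem.

\begin{theorem}\label{main}
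Let $A\in\mathbb C^{n\times n}$ and $G,H>0$.
\begin{enumerate}
\item Equations \eqref{minus} and \eqref{dual} both have positive definite solutions if and only if \eqref{lin} has a solution with $U,V>0$. These solutions are unique if and only if, in addition, \eqref{nonres} holds.
\item For every certificate and every $\gamma>0$, the sequence \eqref{fix} started from \eqref{start} is well defined, and $(\sH_k,\sG_k)$ increases to a definite pair $(\sH_\infty,\sG_\infty)$. If \eqref{nonres} holds, then
\begin{itemize}
\item[\rm(a)] $\sH_\infty$ is the only positive definite solution of \eqref{minus};
\item[\rm(b)] for nonsingular $A$, the only negative definite solution of \eqref{minus} is $-\sG_\infty^{-1}$.
\end{itemize}
\item Assume that the sequence with the standard start is well defined. Then $(\sH_k,\sG_k)$ converges to a definite pair if and only if a certificate exists and $\max_i|\mu_i|<1$.
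\item If $H_1>0$, then, with no assumption on $G_1$, the sequence with the standard start is well defined, and $\sH_k$ increases to the only positive definite solution of \eqref{minus}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 consists of Theorems~\ref{thm:exist} and~\ref{thm:uniq}. Part 2 follows from part 1, Lemma~\ref{lem:cayley} and the correspondence $W\mapsto-W^{-1}$ noted after \eqref{dual}. Part 3 follows from part 1, \eqref{defl} and Lemma~\ref{lem:conv}. Part 4 follows from Theorem~\ref{thm:one} and Lemma~\ref{lem:H1}.
\end{proof}

\section{Acceleration of the iterative method}\label{sec:acc}

Only the initial triple has changed, so the acceleration of \cite[Section 4]{LC} remains available.

\begin{algorithm}\label{alg}
Let $r\ge2$ be an integer.
\begin{enumerate}
\item Let $\widehat\tau_0$ be the triple \eqref{start} of a certificate. If $H_1>0$ and only $X$ is wanted, the standard start may be used instead.
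\item For $k=0,1,\dots$, put $\theta_1=\widehat\tau_k$, compute $\theta_{\ell+1}=\widehat\tau_k\star\theta_\ell$ for $\ell=1,\dots,r-1$, and set $\widehat\tau_{k+1}=\theta_r$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Algorithm~\ref{alg} does not break down. Write $\widehat\tau_k=(\widehat\sA_k,\widehat\sG_k,\widehat\sH_k)$. With the start \eqref{start} and the notation of Lemma~\ref{lem:cayley},
\[
\limsup_{k\to\infty}\|X-\widehat\sH_k\|^{1/r^k}\le\rho_\gamma^2<1,\qquad
\limsup_{k\to\infty}\|W-\widehat\sG_k\|^{1/r^k}\le\rho_\gamma^2<1 .
\]
If $H_1>0$ and the standard start is used, the first estimate holds with $\rho(\widehat T_X)$ in place of $\rho_\gamma$.
\end{theorem}

\begin{proof}
In both cases \eqref{fix} is well defined. By \eqref{semi} and induction, $\theta_\ell=\tau_{\ell r^k}$ in the $k$th pass, so $\widehat\tau_k=\tau_{r^k}$. Now apply Lemmas~\ref{lem:cayley} and~\ref{lem:H1}.
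\end{proof}

\begin{remark}
The order $r$ persists when $\widehat T_X$ has eigenvalues on or outside the unit circle, but a certificate must be available. Finding one is a semidefinite feasibility problem in $4n^2$ real unknowns, which in general costs more than the iteration itself. Corollary~\ref{cor:lyap} and Example~\ref{ex1} give certificates in closed form, and Corollary~\ref{cor:sign} avoids them. All our statements concern exact arithmetic.
\end{remark}

\section{Numerical examples}\label{sec:ex}

The following examples can be checked by hand.

\begin{example}\label{ex1}
Let $G=H=I$, and let $A=A^\top$ be complex symmetric with singular values $a_1,\dots,a_n$. Then $G_1=H_1=I-\frac12A^HA$, so Theorem~\ref{thm:LC} requires $\|A\|<\sqrt2$. However, $(K,U,V)=(\frac12A^HA,I,I)$ is a certificate for every such $A$. It gives
\[
X=W=(I+K^2)^{1/2}-K,\qquad \widehat T_X=A^HA(I+X)^{-2}.
\]
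Thus $\mu_i=\lambda_i^2$, where $\lambda_i=a_i/(1+x_i)$ and $x_i>0$ satisfies $x_i^2+a_i^2x_i=1$. For $a_i>0$ we find $\lambda_i^{-1}-\lambda_i=2/a_i-a_i$, so $\lambda_i\lambda_j=1$ exactly when $a_ia_j=2$. By Theorem~\ref{thm:uniq}, the positive definite solution is unique if and only if
\[
a_ia_j\ne2\qquad\text{for all } i<j .
\]
For the singular values $1,\sqrt2,3$ it is unique, although $H_1$ is singular and indefinite and the three closed-loop eigenvalues lie inside, on and outside the unit circle. For $A=\sqrt2I_2$ we have $H_1=0$ and a continuum of solutions. So definiteness cannot be replaced by semidefiniteness in Theorem~\ref{thm:one}.
\end{example}

\begin{example}
Take $n=1$, $G=H=1$ and $A=\sqrt2$. The positive solution is $X=\sqrt2-1$, and $\widehat T_X=1$, so this case is exactly critical. The standard start is $(1,0,0)$, and the iteration never leaves it. The certificate $(1,1,1)$ with $\gamma=1$ gives the start $(\frac15,\frac25,\frac25)$. Algorithm~\ref{alg} with $r=2$ then produces the following values.
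\[
\begin{array}{c|cccc}
k&0&1&2&3\\ \hline
\rule{0pt}{2.8ex}\widehat\sH_k&2/5&12/29&408/985&470832/1136689\\
X-\widehat\sH_k&1.4\times10^{-2}&4.2\times10^{-4}&3.6\times10^{-7}&2.7\times10^{-13}
\end{array}
\]
\end{example}

\begin{example}
Let $H=I_2$, $G=\diag(\frac14,1)$ and $A=\mat{0&1\\1&0}$. Then $H_1=\diag(\frac12,\frac15)$ and $G_1=\diag(-\frac14,\frac45)$, so part 4 of Theorem~\ref{main} applies and Theorem~\ref{thm:LC} does not. Here no definite pair exists. Indeed, $\cG$ is order reversing on $\{W>-I\}$. A solution $W>0$ of \eqref{dual} would satisfy $W\le G$, hence $W\ge\cG(G)=G_1$, and hence $W\le\cG(G_1)$. But the $(1,1)$ entry of $\cG(G_1)$ is $\frac14-\frac49<0$.
\end{example}

\section{Conclusion}\label{sec:con}

For $G,H>0$, the joint positive definite solvability of \eqref{minus} and its dual is equivalent to a linear matrix inequality. When it holds, uniqueness is equivalent to \eqref{nonres}, and any feasible point starts an iteration of any prescribed order, with no stability assumption. For \eqref{minus} alone, definiteness of $H_1$ suffices, while the general existence problem is NP-hard even when $H_1$ is arbitrarily small relative to $H$.

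\appendix
\section*{Appendix. The proof of Theorem~\ref{thm:hard}}
\setcounter{section}{1}
\setcounter{equation}{0}

\begin{proof}
\emph{Step 1: a combinatorial problem.}
Let $\{1,\dots,n\}$ be divided into $m$ groups of equal size $s\in\{3,4\}$, and let certain pairs of indices from different groups be declared conflicts. A \emph{selection} is a set that contains exactly one index from each group and no conflict.

Given a Boolean formula in conjunctive normal form with $m$ clauses of three literals, take one group for each clause and one index for each occurrence of a literal. Let complementary literals in different clauses conflict. As in Karp's reduction \cite{Karp}, a selection exists if and only if the formula is satisfiable. Next add to each group one new index, in conflict with all old indices of the other groups. The new indices form a selection, and it is the only one if and only if the formula is unsatisfiable.

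It therefore suffices to construct, in polynomial time, data of the required kind whose positive definite solutions correspond bijectively to the selections, each solution being computable in polynomial time from its selection.

\smallskip
\emph{Step 2: the matrices $B$ and $P$.}
Define a real symmetric matrix $N$ as follows. Put $N_{ij}=-1$ if $i=j$ or $\{i,j\}$ is a conflict, $N_{ij}=-2n$ if $i\ne j$ lie in the same group, and $N_{ij}=0$ otherwise. For an index set $J$, let $I_J$ consist of the corresponding columns of $I$, and write $N_J=I_J^\top NI_J$, and similarly for other principal submatrices. If $J$ contains a conflict or two indices of one group, then $N_J$ has a nonpositive principal minor of order two. Otherwise $N_J=-I$. Hence
\begin{equation}\label{sel}
J\text{ is a selection}\iff |J|=m\ \text{ and }\ N_J<0 .
\end{equation}

We have $N=-2nC-C'$, where $\|C'\|\le n$ and $C$ has the eigenvalue $s-1$ with multiplicity $m$ and the eigenvalue $-1$ with multiplicity $n-m$. By Weyl's inequalities, $\nu(N)=m$ and all eigenvalues of $N$ have modulus between $n$ and $7n$. Put
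\[
\Lambda=\diag(\lambda_i),\qquad \lambda_i=1+\frac{i}{21n},\qquad M=N+\Lambda N\Lambda .
\]
Then $\|M-2N\|\le(\frac2{21}+\frac1{441})7n<n$, so $M$ is nonsingular and $\nu(M)=m$. Let
\[
B=M^{-1}\Lambda,\qquad P=M^{-1}-\Lambda M^{-1}\Lambda .
\]

\smallskip
\emph{Step 3: the solutions of \eqref{Yeq}.}
The indefinite matrix $M^{-1}$ solves \eqref{Yeq}. Hence a nonsingular Hermitian matrix $Y=M^{-1}-E$ is a solution if and only if
\begin{equation}\label{Eeq}
-E=B^\top(\ol Y^{-1}-M)B .
\end{equation}
The right-hand side equals $\Lambda\ol E\,\ol Y^{-1}B$. For a solution, the range $\mathcal E$ of $E$ therefore satisfies $\mathcal E=\Lambda\ol{\mathcal E}=\Lambda^2\mathcal E$. The $\lambda_i^2$ are distinct, so $\mathcal E$ is a coordinate subspace. If $E\ne0$, it follows that $E=I_JZ^{-1}I_J^\top$ for some nonempty $J$ and some nonsingular Hermitian $Z$.

For any $E$ of this form, $Y$ is nonsingular if and only if $Z-M_J$ is, and then
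\[
\ol Y^{-1}-M=MI_J(\ol Z-M_J)^{-1}I_J^\top M .
\]
So \eqref{Eeq} becomes $-Z^{-1}=\Lambda_J(\ol Z-M_J)^{-1}\Lambda_J$, that is, $\ol Z+\Lambda_JZ\Lambda_J=M_J$. Since $\lambda_i\lambda_j>1$, comparison of real and imaginary parts shows that its only solution is $Z=N_J$. Moreover, $N_J-M_J=-\Lambda_JN_J\Lambda_J$ is nonsingular whenever $N_J$ is. Thus the Hermitian solutions other than $M^{-1}$ are exactly the distinct matrices
\[
Y_J=M^{-1}-I_JN_J^{-1}I_J^\top,\qquad J\ne\emptyset,\quad \det N_J\ne0 .
\]
Counting the negative eigenvalues of $\mat{M^{-1}&I_J\\I_J^\top&N_J}$ by its two Schur complements gives
\[
\nu(N_J)+\nu(Y_J)=m+\nu(-N_J).
\]
By interlacing, $\nu(N_J)\le\nu(N)=m$. Hence $Y_J>0$ if and only if $\nu(N_J)=m$ and $\nu(-N_J)=0$. By \eqref{sel}, this holds exactly when $J$ is a selection.

\smallskip
\emph{Step 4: the data $(A,G,H)$.}
Put $P'=B^{-1}PB^{-\top}$. Let $\beta$ be the sum of the moduli of all entries of $P'$ and of $B^{-1}B^{-\top}$, and let $\eta$ be the least integer greater than $(1+1/\varepsilon)\beta$. Define
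\[
A=\eta B,\qquad H=\eta I,\qquad G=P-\eta^{-1}I+\eta BB^\top .
\]
Then $A$ is nonsingular, and $G>0$ because
\[
B^{-1}GB^{-\top}=\eta I+P'-\eta^{-1}B^{-1}B^{-\top}\ge(\eta-\beta)I .
\]
These data give the pair $(B,P)$. By Lemma~\ref{lem:Y}(b) and Step 3, the positive definite solutions of \eqref{minus} are the matrices $(Y_J-P+\eta^{-1}I)^{-1}$, one for each selection $J$.

Finally, $H_1=\eta I-\eta^2(P'+\eta I)^{-1}$. The eigenvalues of $\eta^{-1}H_1$ are $p/(p+\eta)$ with $p\in\sigma(P')$, and their moduli are at most $\beta/(\eta-\beta)<\varepsilon$. So $-\varepsilon H<H_1<\varepsilon H$. The construction uses a fixed number of sums, products and inverses of rational matrices, and hence takes polynomial time.
\end{proof}

\end{document}
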